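# Environment Design for Robots That Barely Move: Linear Decay, Inverse-distance Decay, and the NP-completeness of Bounded Egyptian Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract**: Wareham and Vardy showed that designing an environment for scalar-field sensing robots is intractable even with few field types. Their proofs for that case make the robots travel to the sources, and they suggest that this is unavoidable. We settle the question for two decay laws. Suppose a grid has $|E|$ squares, there are $\sigma$ field types, and the robots stay within a $w\times w$ workspace. Under the linear decay of the original model, environment design can be solved in time $2^{O(\sigma w^2)}|E|^{5\sigma w+O(\sigma)}$ times a polynomial. The constant 5 cannot be lowered unless the Strong Exponential Time Hypothesis fails. Under inverse-distance decay, with the same exact value tests, the problem is NP-complete for one field type and one motionless robot with one state and one predicate. This follows from a theorem of independent interest: deciding whether a rational is a sum of distinct unit fractions with denominators at most $N$ is NP-complete, even with $N$ in unary. Approximating the least such $N$ within some constant factor is also NP-hard.

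## 1 Introduction

> "Did you ever try to measure a smell?"
> — Alexander Graham Bell, "Discovery and Invention" [1]

An eye keeps distant objects apart, while a nose adds them up. A robot that sees can examine many squares without moving, but a robot that senses a scalar field receives one total per field-quantity. To learn how the sources are arranged, it apparently has to walk around.

This difference shapes Wareham and Vardy's comparison of the two kinds of sensing [2]. Their intractability proofs for visual environment design use a robot that takes a single step. Their proofs for scalar fields with a bounded number of types send robots around a track as long as the environment. They attribute this to the inability of a stationary robot to locate sources [2, Section 3.5]. They count the need to travel among the differences between the two senses, and conjecture that their conclusions extend to more realistic models [2, Sections 4.1 and 4.2].

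Can their intractability results be strengthened to robots that stay put? If not, how much difficulty does each additional step allow? We show that the answers depend on how fields decay.

### 1.1 Previous Work

Environment design for finite-state robots was introduced for visual sensing in [3] and extended to scalar fields in [2, 4]. For a bounded number of field types, the closest lower bounds are Results D.SF.4–6 of [2]. The closest upper bound is the enumeration of all environments in Result D.SF.7. These papers neither restrict travel nor analyze nonlinear decay.

Our second decay law leads to Egyptian fractions, i.e., sums of distinct unit fractions. Much is known about their existence, number and length [5, 6, 7]. We know of no earlier hardness result for minimizing the largest denominator. The closest result is Wojtczak's proof that Subset Sum with rational weights is strongly NP-complete [8]. There the reduction chooses the weights. Here the weights are all of $1,\frac12,\dots,\frac1N$, so the whole instance must be encoded in the target.

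We borrow several ideas:

- Primes in denominators act as separate constraints, as in [8].
- Unwanted prime factors are cleared one at a time, as in [5, 6].
- The large sieve supplies pairs of integers that agree modulo a large prime, in the spirit of [9].
- Our dimension count for linear decay is of a kind familiar in discrete tomography [10].
- Our fine-grained reduction groups variables as in [11].

### 1.2 Summary of Results

Results A–E appear in [2], so we label ours F and G.

1. **Linear decay.** Environment design is polynomial-time solvable when the workspace side $w$ and the number $\sigma$ of field types are fixed (Result F.1). Under the Strong Exponential Time Hypothesis, the best exponent of $|E|$ is $(5+o(1))\sigma w$ as $w$ grows (Result F.2).
2. **Inverse-distance decay.** The bounded Egyptian fraction problem is NP-complete and has a constant inapproximability gap (Result G.1). Consequently, with exact value tests, environment design is NP-complete when $w$, $\sigma$ and all robot and team parameters equal one (Result G.2).

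### 1.3 Organization of Paper

Section 2 defines the problems, and Section 3 states the results and explains their mechanisms. Sections 4 and 5 give implications and open questions. All proofs are in the appendix.

## 2 Formalizing Environment Design with Limited Travel

We use the model of [2], with a workspace and a choice of decay law added.

- **Environments.** An environment is an explicitly listed rectangular grid of $|E|$ squares. The field-set $S$ contains $\sigma\ge1$ *ordinary* types and two special point-fields, which mark structures ($s_X$) and robots ($s_{robot}$). The designer places at most one ordinary point-field on each square, and each ordinary edge-field at most once on each edge. Contributions to the same field-quantity add.

- **Decay laws.** An ordinary field with source-value $s_s>0$ and decay $s_d\ge0$ contributes, at Manhattan distance $z$,
$$\max(0,\;s_s-s_dz)\quad\text{(linear decay)}\qquad\text{or}\qquad \frac{s_s}{1+s_dz}\quad\text{(inverse-distance decay)}.$$
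The first law is that of [2], whose examples and proofs cut values off at zero. The second is our extension. It has the $1/z$ profile of steady diffusion from a point source into three-dimensional space [12]. All numbers are rationals written in binary.

- **Robots.** A team $T$ consists of synchronous deterministic finite-state robots. Each has at most $|Q|$ states, $d$ transitions per state, and trigger formulas of length $|f|$. The predicate $fval$ compares a field-quantity on the robot's square with a constant, and $fgrd$ compares it with its value on an adjacent square. A transition may write a point-field within distance one (using $fmod$) and move the robot one square.

- **Workspace.** A workspace is a $w\times w$ block $W$ of squares containing the initial positions. A run fails if a robot leaves $W$. Sources may be placed anywhere in the grid.

Our problem is EnvDesSF$^{fast}$ of [2] with a workspace.

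**Confined environment design** (ConfEnvDes)
*Input*: A grid, a field-set $S$, a team $T$ with initial positions, a workspace $W$, and a structure $X$ with its position.
*Question*: Is there an environment in which $T$ creates $X$ within $10(|E|+|Q|)^3$ steps?

We write $|\mathcal I|$ for the size of an instance. The robots in our reductions never attempt to leave $W$, so our lower bounds also hold without the confinement rule. We also need the following problem.

**Bounded Egyptian fraction**
*Input*: A positive integer $N$ in unary and a positive rational $\alpha$ in binary.
*Question*: Is there a set $A\subseteq\{1,\dots,N\}$ with $\sum_{a\in A}1/a=\alpha$?

## 3 Results

### 3.1 Types of Intractability

Results G.1 and G.2 use deterministic polynomial-time many-one reductions. Result F.2 assumes the Strong Exponential Time Hypothesis (SETH) [13]. We use its consequence that, for every $\delta>0$, CNF satisfiability with $n$ variables and $m$ clauses has no $2^{(1-\delta)n}m^{O(1)}$-time algorithm.

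### 3.2 Linear Decay

**Result F.1**: Under linear decay, ConfEnvDes is solvable in time
$$2^{O(\sigma w^2)}\,|E|^{5\sigma w+O(\sigma)}\,|\mathcal I|^{O(1)}.$$
This also holds if the number of sources, in total or per field-quantity, is capped.

Seen from the workspace, almost every source contributes an affine function with at most one crease. The crease runs along a row, a column or a diagonal, and there are about $10w$ possible creases. Sources with the same crease can be counted but not told apart. On a square grid each count is at most about $|E|^{1/2}$, which gives the exponent $5w$ per type.

A single robot can recover almost all of these counts, so the exponent is the right one.

**Result F.2**: Assume SETH, and fix $\sigma\ge1$, $\varepsilon>0$ and $c$. Under linear decay, no algorithm solves ConfEnvDes in time
$$\varphi(w)\,|E|^{(5-\varepsilon)\sigma w}\,|\mathcal I|^{c}$$
for any function $\varphi$, even when $|T|=|f|=|X|=1$.

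### 3.3 Inverse-distance Decay

Put a robot at the end of a corridor of $N$ squares, and give it one field type with $s_s=s_d=1$. A source on the $a$th square contributes $1/a$. Making the robot read a prescribed value is therefore exactly the bounded Egyptian fraction problem.

**Result G.1**: There is a constant $\kappa>0$ such that, given $N$ in unary and $\alpha$ in binary, it is NP-hard to distinguish these cases:

- $\alpha$ is a sum of distinct unit fractions with denominators at most $N$;
- $\alpha$ is not a sum of unit fractions with denominators at most $(1+\kappa)N$, even with repetition.

In particular, Bounded Egyptian fraction is NP-complete. Unless $P=NP$, the least possible largest denominator cannot be approximated within a factor $1+\kappa$ in polynomial time.

The reduction is from exact cover by triples and uses primes of three sizes.

- Each triple has a *large* prime in the denominator of $\alpha$. That prime can be supplied by one unit fraction meaning "chosen" or by another meaning "not chosen".
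- Each element has a *medium* prime, which is supplied correctly when the element is covered exactly once.
- All other factors of these fractions are *small* primes, which a few extra terms can cancel.

The target is so small that it leaves room for barely more than one term per triple. This prevents the many unintended fractions from doing much damage.

**Result G.2**: Under inverse-distance decay, ConfEnvDes is NP-complete even when
$$w=\sigma=|T|=|Q|=d=|f|=|X|=1.$$
This holds both for grids of width one and for square grids.

Table 1 compares the three settings.

| Sensing | Fixed workspace side and number of types | Source |
|---|---|---|
| Visual | NP-hard with $w=2$ and five square-types | Reduction for Result D.ST.3 in [2, 3] |
| Scalar field, linear decay | Polynomial, with SETH-optimal exponent $(5+o(1))\sigma w$ | F.1, F.2 |
| Scalar field, inverse-distance decay | NP-complete with $w=\sigma=1$ | G.2 |

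*Table 1: Environment design with limited travel.*

## 4 Discussion

### 4.1 Implications for the Defined Problems

Result F.1 limits how far Results D.SF.4–6 of [2] can be improved. Their robots cannot be confined to a workspace of fixed size unless $FPT=W[2]$. It also separates the two senses, assuming $P\ne NP$, because visual design remains hard under that confinement.

Result G.2 goes as far as the parameters of [2] allow. Every robot and team parameter is at its minimum. The remaining environment parameters count squares or sources, and fixing any of them makes enumeration polynomial when $\sigma=1$.

### 4.2 Implications for Real-World Robotics

The need to travel is a property of linear decay. It does not survive a change to a law suggested by diffusion, so this conclusion of [2] does not extend to every more realistic field model.

Result G.2 does depend on exact value tests. For its instances, rounding each weight down to a multiple of $\tau/N$ gives a dynamic program polynomial in the input size and $1/\tau$. Whenever an exact placement exists, this program finds a placement whose reading is within $\tau$ of the target. Our reduction also has $N=O(m^{65})$ for $m$ triples, so it says little about small arenas.

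## 5 Conclusions and Future Work

With few field types and linear decay, hardness requires travel, and under SETH we have determined the leading term of the resulting exponent. With inverse-distance decay and exact sensing, one reading at one square is enough for NP-completeness.

We do not resolve the stationary case for inverse-square or Gaussian decay. It would also be interesting to determine the best approximation ratio for the largest denominator of an Egyptian fraction.

## References

[1] A. G. Bell. Discovery and invention. *National Geographic Magazine* 25, 1914.

[2] T. Wareham and A. Vardy. Environmental sensing options for robot teams: A computational complexity perspective. arXiv:2205.05034, 2022.

[3] T. Wareham and A. Vardy. Putting it together: The computational complexity of designing robot controllers and environments for distributed construction. *Swarm Intelligence* 12, 111–128, 2018.

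[4] T. Wareham and A. Vardy. The computational complexity of designing scalar-field sensing robot teams and environments for distributed construction. *ACSOS-C*, 232–237, 2021.

[5] E. S. Croot. On unit fractions with denominators in short intervals. *Acta Arithmetica* 99, 99–114, 2001.

[6] D. Conlon, J. Fox, X. He, D. Mubayi, H. T. Pham, A. Suk and J. Verstraëte. A question of Erdős and Graham on Egyptian fractions. *Discrete Analysis* 2025:28.

[7] T. F. Bloom and W. van Doorn. Optimal bounds for the length and number of unit fraction representations. arXiv:2611.33241, 2026.

[8] D. Wojtczak. On strong NP-completeness of rational problems. arXiv:1802.09465, 2018.

[9] A. Balog and A. Sárközy. On sums of sequences of integers, II. *Acta Mathematica Hungarica* 44, 1984.

[10] L. Hajdu and R. Tijdeman. Algebraic aspects of discrete tomography. *Journal für die reine und angewandte Mathematik* 534, 2001.

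[11] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

[12] H. C. Berg. *Random Walks in Biology*. Princeton University Press, 1993.

[13] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62, 367–375, 2001.

[14] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity* 4, 133–157, 1994.

[15] H. L. Montgomery and R. C. Vaughan. The large sieve. *Mathematika* 20, 119–134, 1973.

## Appendix A Proofs of Results

We write $(y)_+=\max(0,y)$, and $[P]$ for the indicator of a condition $P$.

### A.1 Proofs for Linear Decay

Let $W^+$ be the block of side $w'=w+2$ centred on $W$. Robots in $W$ sense and modify only squares of $W^+$.

**Lemma 1.** Fix a point-field type with linear decay. Its placements outside $W^+$ produce at most $2^{O(w^2)}|E|^{5w+O(1)}$ different functions on $W^+$.

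**Proof:** If $s_d=0$, only the number of sources matters. Otherwise put $\rho=s_s/s_d$ and choose coordinates with $W^+=\{1,\dots,w'\}^2$. Up to the factor $s_d$, a source at $u=(u_1,u_2)$ contributes
$$K_u(x,y)=(\rho-|x-u_1|-|y-u_2|)_+ .$$
Let the grid have $a$ columns and $b$ rows. There are three cases.

*The source is in a column of $W^+$.* Let $D$ be its distance to $W^+$. Its distances to all squares of $W^+$ lie in $[D,D+2w']$. If $\rho\le D$, then $K_u=0$ on $W^+$. If $\rho\ge D+2w'$, then $K_u$ is an affine function minus $|x-u_1|$. At most $2w'$ values of $D$ remain, and they account for at most $4w'^2$ squares. Call these squares exceptional.

*The source is in a row of $W^+$.* This case is symmetric.

*The source is in neither.* Then $K_u=(\rho-k+\epsilon_1x+\epsilon_2y)_+$ on $W^+$, where the signs $\epsilon_1,\epsilon_2$ are determined by the quadrant of $u$, and $k=\epsilon_1u_1+\epsilon_2u_2$. For each quadrant, this function is zero or affine on $W^+$ except for at most $2w'$ values of $k$. Each such value corresponds to a diagonal of at most $\min(a,b)$ squares, all contributing the same function.

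Every nonzero affine function above has the form $\rho+i_0+i_1x+i_2y$ with integers of size $O(|E|)$. Their sum thus has $|E|^{O(1)}$ possible values. The total field is determined by that sum, the occupied exceptional squares, and one count for each of $w'$ columns, $w'$ rows and at most $8w'$ diagonals. The number of possibilities is at most
$$|E|^{O(1)}\,2^{8w'^2}\,(a+1)^{w'}(b+1)^{w'}(\min(a,b)+1)^{8w'}.$$
The bound follows from $ab=|E|$ and $\min(a,b)^2\le|E|$. ∎

**Proof of Result F.1:** The *profile* of a placement of point-fields outside $W^+$ lists, for each type, the number of sources and the function they produce on $W^+$. By Lemma 1, there are at most $2^{O(\sigma w^2)}|E|^{5\sigma w+O(\sigma)}$ profiles.

Process the squares outside $W^+$ one at a time, maintaining every profile attainable so far together with one witness. Extend each profile in the at most $\sigma+1$ ways available on the next square, and remove duplicates by sorting. Every intermediate list obeys the bound above, since the unprocessed squares may be left empty.

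Combine each final witness with each of the at most $(\sigma+1)^{w'^2}$ placements inside $W^+$ and each of the at most $16^\sigma$ placements of edge-fields. Check any caps and simulate the team. Sources outside $W^+$ are never modified and affect the run only through their profile, so this search is exhaustive. ∎

For the lower bound, let $w\ge4$ and $M\ge 1$. Put $R=\sigma M+5w$, and take the grid $\{-R-w,\dots,R+w\}^2$ with $W=\{1,\dots,w\}^2$. Use $\sigma$ point-field types with distinct field-quantities. Each has decay 1 and source-value $R+\theta$, where $\theta=1/(|E|+1)$.

The value of one quantity at a square $p$ is $I(p)+\theta J(p)$, where
$$I(p)=\sum_u\,(R-\|p-u\|_1)_+,\qquad J(p)=\sum_u\,[\|p-u\|_1\le R],$$
and $u$ ranges over the sources of that type. Since $I(p)$ is an integer and $0\le\theta J(p)<1$, the value determines both numbers.

**Lemma 2.** There are $\lambda=10w-22$ disjoint sets of squares, called lanes, each of size at least $\sigma M$, with the following property. If all sources of a type lie in these lanes, then the number in each lane is a linear function of the values $I(p),J(p)$ for $p\in W$. The coefficients are rationals depending only on $w$ and the lane.

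**Proof:** Consider pairs $(I,J)$ of functions on $W$, modulo the 4-dimensional space $\mathcal N$ of pairs (affine function, constant). We start with the following disjoint candidate lanes.

- For $1\le c\le w$, take the squares $(c,w+i)$ with $1\le i\le\sigma M$. Each contributes $(-|x-c|,0)$ modulo $\mathcal N$.
- Likewise take the squares $(w+i,c)$. Each contributes $(-|y-c|,0)$ modulo $\mathcal N$.
- Let $\ell=\epsilon_1x+\epsilon_2y$ for signs $\epsilon_1,\epsilon_2$, and let $c$ be a value of $\ell$ on $W$. Take the squares $u$ with $\epsilon_1u_1>w$, $\epsilon_2u_2>w$ and $\epsilon_1u_1+\epsilon_2u_2=R+c$. There are $R+c-2w-1\ge\sigma M$ of them, all in the grid. Each contributes $((\ell-c)_+,[\ell\ge c])$.

Let $\mathcal M$ be the span of these pairs together with $\mathcal N$. The lane for $(-\ell,-c)$ contributes $((\ell-c)_+,-[\ell\ge c+1])$ modulo $\mathcal N$. Subtracting it from the lane for $(\ell,c)$ gives
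$$(0,\;[\ell\ge c]+[\ell\ge c+1])\in\mathcal M.$$
As $c$ varies, these form a triangular system, so $\mathcal M$ contains $(0,g(\ell))$ for every function $g$. It then contains every $((\ell-c)_+,0)$, and hence every $(g(\ell),0)$. The row and column lanes similarly give every $(g(x),0)$ and $(g(y),0)$. Thus $\mathcal M$ contains all pairs
$$\big(g_1(x)+g_2(y)+g_3(x+y)+g_4(x-y),\ \ g_5(x+y)+g_6(x-y)\big).$$
The six functions have $10w-4$ values in total.

Suppose the first component vanishes on $W$. Taking mixed differences on each $2\times2$ block gives
$$g_3''(x+y+1)=g_4''(x-y)\qquad(1\le x,y\le w-1),$$
where $''$ denotes the centred second difference. The common value is constant along both diagonal directions, so it depends only on the parity of $x+y$. Hence $(g_3,g_4)$ has at most $2+4$ degrees of freedom, and it determines $(g_1,g_2)$ up to one constant. The kernel has dimension at most 7. The same bound applies to the second component.

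Therefore $\dim\mathcal M/\mathcal N\ge(10w-4)-14-4=\lambda$. Choose $\lambda$ lanes whose pairs are independent modulo $\mathcal N$, and take rational dual functionals vanishing on $\mathcal N$. ∎

**Proof of Result F.2:** We may assume $\varepsilon<5$ and $c\ge1$. Fix a large $w$, and take a CNF formula with $n$ variables and $m$ clauses. Split the variables into $\sigma\lambda$ groups of at most $b=\lceil n/(\sigma\lambda)\rceil$ variables, one group for each type and lane. Use the grid above with $M=2^b$.

In any environment, apply the functional of a group's lane to the readings of its type. The binary digits of the integer part of the result's absolute value define the truth values of that group. Every environment thus defines an assignment. Every assignment arises in this way: place the required number, less than $M$, of each type in each lane.

The robot evaluates the formula one literal at a time. For each literal it makes a closed tour of $W$, reads the relevant quantity on each square, and accumulates the functional in its state. There are $O(|E|^3)$ possible readings, each recognized by one $fval$ equality test, and $O_w(|E|^2)$ possible partial sums. The robot modifies nothing until the end, when it places $s_X$ if every clause was satisfied. It never repeats a state before then, so it meets the time bound.

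The instance has answer Yes exactly when the formula is satisfiable. Its size and construction time are $O_w((nm|E|)^{c'})$ for an absolute constant $c'$, and $|E|=O_w(M^2)$. The supposed algorithm would therefore decide satisfiability in time $2^{\gamma n}(nm)^{O(1)}$, where
$$\gamma=\frac{(10-2\varepsilon)\sigma w+2cc'}{\sigma(10w-22)}.$$
As $w$ grows, $\gamma$ tends to $1-\varepsilon/5$. A sufficiently large fixed $w$ contradicts SETH. ∎

### A.2 Proofs for Inverse-distance Decay

We use the prime number theorem and the following two published results.

**Gap exact cover** [14]. There are constants $B$ and $\varepsilon_0>0$ for which the following is NP-hard. We are given a family $\mathcal C$ of triples from a set $V$, with each element in at least one and at most $B$ triples. We must distinguish the Yes case, in which some subfamily partitions $V$, from the No case, in which every disjoint subfamily leaves at least $\varepsilon_0|V|$ elements uncovered.

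**Large sieve** [15]. For $Z\subseteq\{1,\dots,Y\}$, put $\widehat Z(\xi)=\sum_{z\in Z}\exp(2\pi i\xi z)$. Then
$$\sum_{e\le D}\ \sum_{\substack{1\le b\le e\\ \gcd(b,e)=1}}|\widehat Z(b/e)|^2\le(Y+D^2)|Z|.$$

For nonempty $Z$ and a modulus $\mu$, let $\pi_c$ be the fraction of $Z$ in residue class $c$, and define
$$\chi(Z,\mu)=\mu\sum_{c\bmod\mu}(\pi_c-1/\mu)^2.$$
At most $\mu\,\chi(Z,\mu)$ classes miss $Z$. By Cauchy–Schwarz, $\pi$ is within total variation distance $\sqrt{\chi(Z,\mu)}$ of uniform.

**Lemma 3.** Let $Z\subseteq\{1,\dots,Y\}$ be nonempty. Let $\mu\le D$ be a random positive integer such that each $e>1$ divides $\mu$ with probability at most $\beta$. Then
$$\mathbb E\,\chi(Z,\mu)\le\beta\,(Y+D^2)/|Z|.$$

**Proof:** By Parseval's identity, $\chi(Z,\mu)=|Z|^{-2}\sum_{b=1}^{\mu-1}|\widehat Z(b/\mu)|^2$. A reduced fraction with denominator $e>1$ appears in this sum exactly when $e\mid\mu$. Take expectations and apply the large sieve. ∎

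#### Parameters

Take an instance of gap exact cover with $m$ triples, so that $3m/B\le|V|\le3m$.

Suppose a subfamily covers all but $k$ elements exactly once. Deleting the triples that contain a multiply covered element leaves a disjoint subfamily, with at most $(3B+1)k$ elements uncovered. Hence there is a constant $0<\delta\le1$ such that

$$\text{in the No case, every subfamily fails to cover at least $\delta m$ elements exactly once.}\tag{1}$$

By taking disjoint copies, we may assume that $m$ exceeds any required constant.

Fix a positive rational $\kappa\le\delta/200$ and put $\eta=\kappa/400$, so that $(1-\eta)^{100}\ge1/(1+\kappa)$. Let $t$ be the least power of two with $t^3\ge m$, and put
$$N=t^{194}.$$
For large $m$ we have $2t\le t^2\le\kappa m$.

A prime in $((1-\eta)t^k,t^k]$ is called **small** if $k=1$, **medium** if $k=11$, and **large** if $k=95$. Let $U_k$ be the set of products of $k$ distinct small primes.

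The notations $\tilde O$ and $\tilde\Omega$ hide constants and fixed powers of $\log t$. There are $\tilde\Omega(t^{11})$ medium primes and $\tilde\Omega(t^{95})$ large primes. Also $|U_k|=\tilde\Omega(t^k)$ for each fixed $k$.

#### Two fractions for each triple

**Lemma 4.** In deterministic polynomial time one can find

- distinct medium primes $q_v$ and integers $\gamma_v$ for $v\in V$, and
- distinct large primes $p_C$ and integers $u_C\in U_{66}$ and $j'_C\in U_{99}$ for $C\in\mathcal C$,

such that the following hold, where $q_C=\prod_{v\in C}q_v$ and $j_C=q_Cu_C$.

(a) $p_Cj_C/q_v\equiv\gamma_v\pmod{q_v}$ for every $v\in C$.

(b) $j'_C\equiv j_C\pmod{p_C}$.

(c) If $1\le j\le2N/p_C$, $j\equiv j_C\pmod{p_C}$ and $j\ne j_C$, then none of the primes $q_v$ ($v\in V$) or $p_{C'}$ ($C'\in\mathcal C$) divides $j$.

**Proof:** Make the following choices independently. For each $v$, choose a uniform medium prime $q_v$ and then a uniform residue $\gamma_v$ modulo it. For each $C$, choose a uniform large prime $p_C$.

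Next choose each $u_C$ uniformly among the members of $U_{66}$ that satisfy (a). Call $C$ *stuck* if its three medium primes are not distinct or no such member exists. We bound the expected number of bad events of three kinds.

*(i) Two chosen primes coincide.* The expected number of such pairs is $\tilde O(m^2t^{-11})=\tilde O(t^{-5})$.

*(ii) A triple $C$ is stuck, or no member of $U_{99}$ satisfies (b).* The three medium primes are distinct except with probability $\tilde O(t^{-11})$. Condition on their being distinct.

Given these primes and $p_C$, condition (a) prescribes the class of $u_C$ modulo $q_C$. This class is uniform over all residues, because the $\gamma_v$ are uniform and $p_Cq_C/q_v$ is invertible modulo $q_v$.

Compare this with an ideal experiment in which $u_C$ is uniform in $U_{66}$ and independent of the primes. Both experiments choose a class and then a uniform member of $U_{66}$ in that class; an empty class makes $C$ stuck. Their total variation distance is therefore at most $\mathbb E\sqrt{\chi(U_{66},q_C)}$. Apply Lemma 3 with $Y=t^{66}$, $D=t^{33}$ and $\beta=\tilde O(t^{-11})$. By Jensen's inequality, the distance is $\tilde O(t^{-11/2})$.

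In the ideal experiment, $j_C$ is independent of $p_C$. By unique factorization it is uniform on a set of $\tilde\Omega(t^{99})$ integers, all at most $t^{99}$. It thus falls in any given class modulo $p_C$ with probability $\tilde O(1/p_C)$. At most $p_C\,\chi(U_{99},p_C)$ classes miss $U_{99}$. By Lemma 3, the probability of falling in one of them is
$$\tilde O\big(\mathbb E\,\chi(U_{99},p_C)\big)=\tilde O\!\left(t^{-95}\cdot\frac{t^{99}+t^{190}}{t^{99}}\right)=\tilde O(t^{-4}).$$
Summing over the $m\le t^3$ triples gives $\tilde O(t^{-1})$ expected events of this kind.

*(iii) A triple $C$ is not stuck, and a particular prime violates (c) for $C$.* The integers in (c) have the form $j_C+ip_C$ with $0<|i|=O(t^4)$. None is divisible by $p_C$, since $p_C\nmid j_C$. None is divisible by $q_v$ for $v\in C$, since $q_v\mid j_C$ and $|i|<q_v$.

Together these integers have $O(t^4)$ medium or large prime factors. Each $q_v$ with $v\notin C$, and each $p_{C'}$ with $C'\neq C$, is independent of $(p_C,j_C)$. It is therefore one of those factors with probability $\tilde O(t^{-7})$. There are $O(m^2)$ pairs of a triple and a prime, giving $\tilde O(t^{-1})$ expected events.

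For large $m$, the expected total number of bad events is below one. Each event depends on a bounded number of choices, including those that determine the distribution of $u_C$. Each choice has polynomially many values. Conditional expectations can therefore be computed exactly in polynomial time.

Fix the pairs $(q_v,\gamma_v)$, then the $p_C$, and then the $u_C$, never increasing the conditional expectation. No bad event occurs in the final outcome. Find each $j'_C$ by enumeration. ∎

#### The target

Put
$$a_C=p_Cj_C,\qquad b_C=p_Cj'_C.$$
These are the denominators meaning "chosen" and "not chosen". Each is a squarefree product of at most 100 primes from our three intervals, so
$$N/(1+\kappa)\le a_C,\,b_C\le N.\tag{2}$$

By (a), $\gamma_v$ is invertible modulo $q_v$. Let $c_v\in\{1,\dots,q_v-1\}$ be its inverse. Call a rational *$p$-integral* if $p$ does not divide its reduced denominator. Conditions (b) and (a) give

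$$\frac1{a_C}-\frac1{b_C}\ \text{ is $p_C$-integral},\qquad \frac1{a_C}-\frac{c_v}{q_v}\ \text{ is $q_v$-integral for } v\in C.\tag{3}$$

Let $K=N/t$, which is a power of two. Define $\alpha$ as the unique rational satisfying

$$\alpha\in\sum_{C\in\mathcal C}\frac1{b_C}+\sum_{v\in V}\frac{c_v}{q_v}+\frac1K\mathbb Z,\qquad \frac{(1+2\kappa)m}{N}\le\alpha<\frac{(1+2\kappa)m+t}{N}.\tag{4}$$

Both $\alpha$ and the unary representation of $N$ can be computed in polynomial time.

**Lemma 5.** In the Yes case, $\alpha$ is a sum of distinct unit fractions with denominators at most $N$.

**Proof:** Let $\mathcal D\subseteq\mathcal C$ partition $V$. Use the denominator $a_C$ for $C\in\mathcal D$ and $b_C$ for $C\notin\mathcal D$. These $m$ denominators are distinct. Let $y$ be what remains of $\alpha$ after subtracting their reciprocals. By (2) and (4),
$$\frac tK=\frac{t^2}N\le\frac{\kappa m}N\le y<1.$$
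Moreover,
$$y\in\sum_{v\in V}\frac{c_v}{q_v}-\sum_{C\in\mathcal D}\Big(\frac1{a_C}-\frac1{b_C}\Big)+\frac1K\mathbb Z.$$
Each $v$ lies in exactly one member of $\mathcal D$. By (3), $y$ is therefore integral at every $p_C$ and every $q_v$. The denominator of $Ky$ is thus a product of distinct small primes. Partial fractions give
$$Ky=e_1+\sum_{\ell\text{ small}}\frac{e_\ell}{\ell},$$
with integers $e_1$ and $0\le e_\ell<\ell$. The last sum is less than $t$, and $t\le Ky<K$. Hence $0\le e_1<K$.

Write $e_1$ and every $e_\ell$ in binary. A digit $2^i$ of $e_\ell$, including the case $\ell=1$, contributes to $y$ the unit fraction with denominator $\ell K/2^i$. These denominators are integers at most $tK=N$. They are distinct because the small primes are odd. They have no large prime factor, so they differ from the $m$ denominators already used. ∎

**Lemma 6.** In the No case, there is no multiset $A$ of positive integers at most $(1+\kappa)N$ with $\sum_{a\in A}1/a=\alpha$.

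**Proof:** Suppose $A$ exists, and count its members with multiplicity. By (4),
$$|A|\le(1+\kappa)N\alpha\le(1+\kappa)\big((1+2\kappa)m+t\big)\le(1+5\kappa)m.\tag{5}$$

Every member of $A$ is at most $2t^{194}$. It therefore has at most two large prime factors and at most 17 medium prime factors. If it has two large prime factors, it has no medium one, since $95+95+11>194$.

Call a member *stray* if it is divisible by some $q_v$ but is not one of the numbers $a_C$. We first show that there are few strays.

Let $A_C$ consist of the members divisible by $p_C$, and let $k_C$ of them be stray. Each member lying in some $A_C$ divides one unit of weight equally among the triples $C$ for which it does so. Every share is at least $1/2$. A stray has at most one large prime factor, so its share is 1.

We claim that each triple $C$ receives at least $1+k_C/2$. By (4), the number
$$\sum_{a\in A_C}\frac1a-\frac1{b_C}$$
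is $p_C$-integral. In particular, $A_C$ is nonempty.

- If $|A_C|\ge2$, then $C$ receives at least $|A_C|/2+k_C/2\ge1+k_C/2$.
- If $A_C=\{p_Cj\}$, then $(j'_C-j)/(p_Cjj'_C)$ is $p_C$-integral, so $j\equiv j'_C\equiv j_C\pmod{p_C}$. By (c), either $j=j_C$ or $j$ is divisible by none of the chosen primes. In both cases the member is not stray and gives its whole unit to $C$.

This proves the claim. Let $k$ be the total number of strays. Those lying in no $A_C$ distribute no weight, so
$$|A|\ge\sum_C\Big(1+\frac{k_C}2\Big)+\Big(k-\sum_Ck_C\Big)\ge m+\frac k2.$$
With (5), this gives $k\le10\kappa m$. Hence at most $170\kappa m<\delta m$ elements $v$ have $q_v$ dividing a stray.

Put $\mathcal D=\{C:a_C\in A\}$, and let $v$ be any other element. Every member of $A$ divisible by $q_v$ equals $a_C$ for some $C\in\mathcal D$ containing $v$. Let there be $n_v$ such members. By (3) and (4), the number $(n_v-1)c_v/q_v$ is $q_v$-integral, so $n_v\equiv1\pmod{q_v}$. Since $0\le n_v\le|A|<q_v$, we have $n_v=1$.

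Thus $\mathcal D$ covers all but fewer than $\delta m$ elements exactly once, contradicting (1). ∎

**Proof of Result G.1:** Lemmas 4–6 give the gap reduction, from which the inapproximability follows. Bounded Egyptian fraction is in NP because a subset of $\{1,\dots,N\}$ can be guessed and its reciprocals added exactly in polynomial time. ∎

**Proof of Result G.2:** Membership in NP follows by guessing an environment and simulating the team for polynomially many steps.

For hardness, take $(N,\alpha)$ from the reduction above. Use one ordinary point-field type with $s_s=s_d=1$ and field-quantity $fq$. Put one robot on a corner square, and let both $W$ and $X$ consist of that square. The robot has the single transition
$$\langle q_0,\ fval(fq,=,\alpha),\ fmod(s_X,(0,0)),\ stay,\ q_0\rangle.$$
It creates $X$ in its first step if it reads $\alpha$, and otherwise never acts.

Use either a $1\times N$ grid or a square grid of side $N/2+1$. In both, every weight $1/a$ with $1\le a\le N$ is available on some square. Every available weight is a unit fraction with denominator at most $N+1\le(1+\kappa)N$. By Lemma 5 a suitable environment exists in the Yes case, and by Lemma 6 none exists in the No case. ∎
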